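\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\left(#1,#2\right)}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title[]{A short proof of spectral equivalence for an auxiliary space
preconditioner for the fractional Laplacian of negative order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\ae rland showed that the fractional Laplacian of negative order,
$(-\Delta)^{-s}$ with $s\in[0,1]$, can be preconditioned by placing a
fractional power of the $H(\div)$ operator between a gradient and a
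divergence. His proof uses Jensen's operator inequality, the L\"owner--Heinz
inequality and a left inverse of the gradient. We obtain the same theorem,
with the same constants, from one eigenfunction expansion. The expansion also
gives the exact condition number, and it applies in the continuous setting as
well. In a separate argument we reprove the accompanying abstract multigrid
theorem. For quasi-uniform mesh hierarchies with bounded refinement on a convex
polyhedron in $\reals^3$, we then deduce the multigrid bound from a result of
Arnold, Falk and Winther, without the fractional error estimates that had been
assumed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

This note is about the analysis of a preconditioner for the equation
\begin{equation}
\label{eq:problem}
(-\Delta)^{-s}u=f,
\end{equation}
where $s\in[0,1]$ and the power is the spectral power of the Dirichlet
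Laplacian on a bounded polygonal domain $\Omega\subset\reals^n$. Operators of
this type appear when an interface condition is imposed by a Lagrange
multiplier, since the multiplier then lies in a fractional Sobolev space
\cite{BKM,MW}. Their small eigenvalues belong to oscillatory functions, so the
usual combination of smoothing and coarse grid correction does not apply.

Several remedies are known. They include multigrid in a weaker inner product
\cite{BLP}, computable multilevel norms \cite{BPV}, preconditioning by an
operator of opposite order \cite{SvV}, and products of the Laplacian with
preconditioners of positive order \cite{BKM}. We consider the one due to
B\ae rland \cite{B}, which takes $H(\div)$ as an auxiliary space in the sense
of \cite{Xu}. Let $\grad_h$ be the discrete gradient of the Raviart--Thomas
mixed method, let $A_h=\grad_h^*\grad_h$, and let $\Lambda_h$ discretize
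$\Lambda=I-\grad\div$. The main theorem of that paper, \cite[Thm.~3.2]{B},
states that
\begin{equation}
\label{eq:main-intro}
\beta^{2(1-s)}A_h^s\le\grad_h^*\Lambda_h^{-(1-s)}\grad_h\le A_h^s,
\qquad s\in[0,1],
\end{equation}
where $\beta$ is the inf-sup constant. Any preconditioner for $\Lambda_h^{1-s}$
therefore yields one for $A_h^{-s}$.

The proof in \cite{B}, which is the only one we know of, interpolates between
$s=0$ and $s=1$. It constructs a left inverse of $\grad_h$ from the discrete
Helmholtz decomposition and bounds it in two norms. It then applies an
extension of Jensen's operator inequality twice, and the L\"owner--Heinz
inequality once. The continuous counterpart, \cite[Thm.~3.1]{B}, relies on
interpolation of operators and on a Bogovski\u{\i} integral operator.

We will see that these tools can all be dropped, because the middle term of
\eqref{eq:main-intro} can be computed. The gradient takes eigenfunctions of
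$A_h$ to eigenfunctions of $\Lambda_h$, and consequently
\begin{equation}
\label{eq:identity-intro}
\grad_h^*\Lambda_h^{-(1-s)}\grad_h=\left[A_h(I+A_h)^{-1}\right]^{1-s}A_h^s .
\end{equation}
The inf-sup condition says that the operator in brackets has its eigenvalues in
$[\beta^2,1)$, and \eqref{eq:main-intro} follows.

The ingredients of this argument are not new. The relation
$\Lambda_h\grad_h=\grad_h(I+A_h)$ is recorded in \cite[Sec.~4]{B}, where it
motivates a multigrid method but plays no part in the proof of
\eqref{eq:main-intro}. The link between the inf-sup constant and the smallest
eigenvalue of the mixed Laplacian can be found in Arnold and Rognes
\cite[Sec.~3]{AR}. Our contribution is to observe that the two together give
the whole theorem. Both are derived below where they are needed.

The note is organized in the following way. Section~\ref{sec:preliminaries}
fixes the notation. Section~\ref{sec:precond} proves the continuous result and
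then the main result, Theorem~\ref{thm:main}, whose proof can be read on its
own. Section~\ref{sec:multigrid} is a supplement on the additive multigrid
preconditioner for $\Lambda_h^s$. There we reprove \cite[Thm.~4.1]{B}, and for
quasi-uniform hierarchies with bounded refinement on convex polyhedra we replace
an unproved assumption of \cite{B} by a known estimate from \cite{AFW00}.
Section~\ref{sec:numerics} compares the exact condition number with the
computations reported in \cite{B}.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the $L^2(\Omega)$ inner
product and norm of both functions and vector fields. The same brackets denote
duality pairings, and adjoints are taken with respect to them. The inner
product of $H(\div;\Omega)$ is
\[
\Lambda(\sigma,\tau)=\inner{\sigma}{\tau}+\inner{\div\sigma}{\div\tau}.
\]
For symmetric operators, $M\le N$ means that $\inner{Mv}{v}\le\inner{Nv}{v}$
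for all $v$. Powers of a positive definite self-adjoint operator $M$ are defined
spectrally, so that $Mv=\lambda v$ implies $M^\theta v=\lambda^\theta v$.
Suprema of quotients are taken over nonzero elements.

\subsection{Interpolation spaces}
The following spaces occur only in the continuous setting. Let
$(\mu_i,\psi_i)$, with $0<\mu_1\le\mu_2\le\cdots$, be the eigenpairs of the
Dirichlet Laplacian, the $\psi_i$ being orthonormal in $L^2(\Omega)$. For
$s\in[0,1]$, the interpolation space $H_0^s(\Omega)$ between $L^2(\Omega)$ and
$H_0^1(\Omega)$ consists of those $u=\sum_ic_i\psi_i$ for which
\[
\norm{u}_{H_0^s}^2:=\sum_i\mu_i^sc_i^2<\infty .
\]
This is the space on which $(-\Delta)^s$ is an isomorphism onto the dual. For
$s=\frac12$ it is often written $H_{00}^{1/2}(\Omega)$, cf.~\cite{LM}.

Let $\Lambda\ge I$ be the self-adjoint operator on $L^2(\Omega)^n$ defined by
the form $\Lambda(\cdot,\cdot)$. For $\theta\in[0,1]$, the space
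$H^\theta(\div)$ is the domain of $\Lambda^{\theta/2}$, with norm
$\Vert\Lambda^{\theta/2}\tau\Vert$. It contains $H(\div;\Omega)$ densely, so
its dual embeds continuously in $H(\div;\Omega)'$. For
$\sigma\in L^2(\Omega)^n$ the dual norm is given by
$\norm{\sigma}_{H^\theta(\div)'}^2=\inner{\Lambda^{-\theta}\sigma}{\sigma}$.
These norms are equivalent to the graph norms used in \cite{B}.

\section{Preconditioner for fractional Laplacian}
\label{sec:precond}

We start with the continuous setting. As in \cite{B}, the gradient of
$H_0^1(\Omega)$ functions is extended to a bounded operator
$\grad:L^2(\Omega)\to H(\div;\Omega)'$ by
$\inner{\grad u}{\tau}=-\inner{u}{\div\tau}$.

\begin{theorem}
\label{thm:continuous}
Let $s\in[0,1]$ and $\beta_0^2=\mu_1/(1+\mu_1)$. Then $\grad$ maps
$H_0^s(\Omega)$ into $H^{1-s}(\div)'$, and
\begin{equation}
\label{eq:continuous}
\beta_0^{2(1-s)}\norm{u}_{H_0^s}^2\le\norm{\grad u}_{H^{1-s}(\div)'}^2
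\le\norm{u}_{H_0^s}^2,\qquad u\in H_0^s(\Omega).
\end{equation}
In particular, let $B_{\div}^{1-s}:H^{1-s}(\div)'\to H^{1-s}(\div)$ be a
self-adjoint isomorphism whose quadratic form lies between $C_{d,1}$ and
$C_{d,2}$ times the squared norm of $H^{1-s}(\div)'$. Then
$B^s=\grad^*B_{\div}^{1-s}\grad$ satisfies
\[
C_{d,1}\beta_0^{2(1-s)}\norm{u}_{H_0^s}^2\le\inner{B^su}{u}
\le C_{d,2}\norm{u}_{H_0^s}^2 .
\]
\end{theorem}

\begin{proof}
Since $\div\grad\psi_i=-\mu_i\psi_i$, the field $\grad\psi_i$ belongs to
$H(\div;\Omega)$, and for every $\tau\in H(\div;\Omega)$
\[
\Lambda(\grad\psi_i,\tau)=\inner{\grad\psi_i}{\tau}-\mu_i\inner{\psi_i}{\div\tau}
=(1+\mu_i)\inner{\grad\psi_i}{\tau}.
\]
Thus $\Lambda\grad\psi_i=(1+\mu_i)\grad\psi_i$. Because
$\inner{\grad\psi_i}{\grad\psi_j}=\mu_i\delta_{ij}$, any finite sum
$u=\sum_ic_i\psi_i$ satisfies
\begin{equation}
\label{eq:continuous-identity}
\norm{\grad u}_{H^{1-s}(\div)'}^2
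=\sum_i\left(\frac{\mu_i}{1+\mu_i}\right)^{1-s}\mu_i^sc_i^2 ,
\end{equation}
which gives \eqref{eq:continuous} for such $u$. For general
$u\in H_0^s(\Omega)$, it follows that the gradients of the partial sums form a
Cauchy sequence in $H^{1-s}(\div)'$. Their limit is $\grad u$, since they
converge to $\grad u$ in $H(\div;\Omega)'$. Hence \eqref{eq:continuous} holds
for $u$. The last claim follows from
$\inner{B^su}{u}=\inner{B_{\div}^{1-s}\grad u}{\grad u}$.
\end{proof}

\begin{rem}
Taking $u=\psi_1$, and $u=\psi_i$ with $i\to\infty$, in
\eqref{eq:continuous-identity} shows that both constants in
\eqref{eq:continuous} are optimal. In \cite[Thm.~3.1]{B} their places are taken
by $\norm{T}^{-2}$ and $\norm{\grad}^2$, where $T$ is a bounded left inverse of
$\grad$. Nothing is lost, since in any choice of equivalent norms
$\norm{T}^{-2}$ is at most the optimal lower constant and $\norm{\grad}^2$ is
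the optimal upper constant.
\end{rem}

\subsection{Discrete setting}
Let $\T_h$ be a shape-regular triangulation of $\Omega$ and let $r\ge0$. Denote
by $S_h$ the discontinuous piecewise polynomials of degree at most $r$, and by
$V_h\subset H(\div;\Omega)$ the Raviart--Thomas space of index $r$. The
operators $\grad_h:S_h\to V_h$, $\Lambda_h:V_h\to V_h$ and $A_h:S_h\to S_h$ are
given by
\[
\inner{\grad_hu}{\tau}=-\inner{u}{\div\tau},\qquad
\inner{\Lambda_h\sigma}{\tau}=\Lambda(\sigma,\tau),\qquad
A_h=\grad_h^*\grad_h .
\]
We use just two standard properties of these spaces \cite{BBF}. The first is
that $\div V_h\subset S_h$. The second is the inf-sup condition, which is also
the starting point in \cite{B}: for some $\beta>0$ independent of $h$,
\begin{equation}
\label{eq:inf-sup}
\sup_{\tau\in V_h}\frac{\inner{u}{\div\tau}}{\inner{\Lambda_h\tau}{\tau}^{1/2}}
\ge\beta\norm{u},\qquad u\in S_h .
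\end{equation}
In particular $\grad_h$ is injective, so $A_h$ has eigenvalues
$0<\lambda_1\le\cdots\le\lambda_N$. Let $\phi_1,\dots,\phi_N$ be a corresponding
orthonormal basis of eigenfunctions. We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Let $s\in[0,1]$ and let $\beta$ be as in \eqref{eq:inf-sup}. For all
$u\in S_h$,
\begin{equation}
\label{eq:main}
\beta^{2(1-s)}\inner{A_h^su}{u}\le\inner{\Lambda_h^{-(1-s)}\grad_hu}{\grad_hu}
\le\inner{A_h^su}{u}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\div V_h\subset S_h$, we have $\grad_h^*=-\div$ on $V_h$, and so
$\Lambda_h=I+\grad_h\grad_h^*$. Hence
\[
\Lambda_h\grad_h\phi_i=(1+\lambda_i)\grad_h\phi_i,\qquad
\inner{\grad_h\phi_i}{\grad_h\phi_j}=\lambda_i\delta_{ij}.
\]
For $u=\sum_ic_i\phi_i$ this gives
\begin{equation}
\label{eq:identity}
\inner{\Lambda_h^{-(1-s)}\grad_hu}{\grad_hu}
=\sum_i\left(\frac{\lambda_i}{1+\lambda_i}\right)^{1-s}\lambda_i^sc_i^2,
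\qquad\text{while}\qquad
\inner{A_h^su}{u}=\sum_i\lambda_i^sc_i^2 .
\end{equation}
By \eqref{eq:inf-sup} and the Cauchy--Schwarz inequality,
\[
\beta^2\le\sup_{\tau\in V_h}
\frac{\inner{\grad_h\phi_i}{\tau}^2}{\inner{\Lambda_h\tau}{\tau}}
=\inner{\Lambda_h^{-1}\grad_h\phi_i}{\grad_h\phi_i}
=\frac{\lambda_i}{1+\lambda_i}<1 .
\]
Comparing the two sums in \eqref{eq:identity} term by term proves
\eqref{eq:main}.
\end{proof}

The preconditioner of \cite{B} is obtained by replacing $\Lambda_h^{-(1-s)}$
with an approximation.

\begin{cor}
\label{cor:preconditioner}
Let $s\in[0,1]$, and let $B_{\div,h}^{1-s}$ be a symmetric operator on $V_h$
with $C_1\Lambda_h^{-(1-s)}\le B_{\div,h}^{1-s}\le C_2\Lambda_h^{-(1-s)}$,
where $C_1,C_2>0$. Then $B_h^s=\grad_h^*B_{\div,h}^{1-s}\grad_h$ satisfies
\[
C_1\beta^{2(1-s)}A_h^s\le B_h^s\le C_2A_h^s .
\]
\end{cor}

\begin{proof}
Evaluate the hypothesis at $\grad_hu$ and use \eqref{eq:main}.
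\end{proof}

\begin{rem}
Equation \eqref{eq:identity} is the identity \eqref{eq:identity-intro}. It shows
that the preconditioned operator
$\grad_h^*\Lambda_h^{-(1-s)}\grad_hA_h^{-s}$ has the eigenvalues
$(\lambda_i/(1+\lambda_i))^{1-s}$, so its condition number is exactly
\begin{equation}
\label{eq:cond}
\left(\frac{1+\lambda_1^{-1}}{1+\lambda_N^{-1}}\right)^{1-s}.
\end{equation}
The case $s=0$ shows that the largest $\beta$ in \eqref{eq:inf-sup} is given by
$\beta^2=\lambda_1/(1+\lambda_1)$. With this $\beta$, the lower bound in
\eqref{eq:main} is attained at $u=\phi_1$ for every $s$.
\end{rem}

\section{Additive multigrid methods for $\Lambda_h^s$}
\label{sec:multigrid}

To use Corollary~\ref{cor:preconditioner} one needs a preconditioner for
positive powers of $\Lambda_h$, and \cite{B} proposes an additive multigrid
operator in the style of \cite{BPX}. Its analysis, too, can be carried out
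without operator convexity. Nothing in this section is needed for the results
above.

Let $V_1\subset\cdots\subset V_J=V_h$ be the Raviart--Thomas spaces on nested
triangulations $\T_1,\dots,\T_J=\T_h$. For a subspace $W\subset V_h$, let $Q_W$
be the $L^2$ projection onto $W$, and let $\Lambda_W$ be the operator on $W$
defined by $\Lambda(\cdot,\cdot)$. When $W=V_k$ we write $Q_k$ and $\Lambda_k$.
Our tool is Balakrishnan's formula \cite{Bal},
\begin{equation}
\label{eq:balakrishnan}
\Lambda_W^{-s}Q_W=\frac{\sin\pi s}{\pi}\int_0^\infty
t^{s-1}(I+t\Lambda_W)^{-1}Q_W\,\mathrm{d}t,\qquad 0<s<1,
\end{equation}
which on each eigenvector reduces to
$\int_0^\infty t^{s-1}(1+t)^{-1}\,\mathrm{d}t=\pi/\sin\pi s$. It was used for
finite element error estimates in \cite{BP}, and \cite[Sec.~4]{B} suggests it as
a route to two-level error estimates. We will instead apply it to the
preconditioner itself.

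For $t>0$, put $a_t(\sigma,\tau)=\inner{\sigma}{\tau}+t\Lambda(\sigma,\tau)$.
The quadratic form
\[
\inner{(I+t\Lambda_W)^{-1}Q_W\tau}{\tau}
=\sup_{\sigma\in W}\frac{\inner{\tau}{\sigma}^2}{a_t(\sigma,\sigma)}
\]
increases with $W$. By \eqref{eq:balakrishnan}, and by continuity at $s=0$ and
$s=1$, so does the form of $\Lambda_W^{-s}Q_W$. The next theorem therefore
applies to both $M_k=\Lambda_k^s$ and $M_k=I+t\Lambda_k$. For $M_k=\Lambda_k^s$
it is \cite[Thm.~4.1]{B}, where $E_k$ is written $I-P_{k,k-1}^s$.

\begin{theorem}
\label{thm:abstract}
For $k=1,\dots,J$, let $M_k$ and $R_k$ be symmetric positive definite on $V_k$.
Set $G_0=0$ and $G_k=M_k^{-1}Q_k$, and let $E_k=I-G_{k-1}M_k$ on $V_k$. Assume
for every $k$ that $G_{k-1}\le G_k$, that $R_k\le C_1M_k^{-1}$, and that
\begin{equation}
\label{eq:smoother}
\inner{R_k^{-1}E_k\tau}{E_k\tau}\le C_2\inner{M_kE_k\tau}{E_k\tau},
\qquad\tau\in V_k .
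\end{equation}
Then
\[
C_2^{-1}M_J^{-1}\le\sum_{k=1}^JR_kQ_k\le C_1JM_J^{-1}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from $R_kQ_k\le C_1G_k\le C_1G_J$. For the lower bound,
consider $D=G_k-G_{k-1}$ on $V_k$, where it equals $E_kM_k^{-1}$. The symmetric
operator $X=M_k^{1/2}DM_k^{1/2}$ satisfies $0\le X\le I$. Thus $X^2\le X$, that
is, $DM_kD\le D$. For $\tau\in V_k$, the Cauchy--Schwarz inequality and
\eqref{eq:smoother} now give
\[
\inner{D\tau}{\tau}^2\le\inner{R_k\tau}{\tau}\inner{R_k^{-1}D\tau}{D\tau}
\le C_2\inner{R_k\tau}{\tau}\inner{D\tau}{\tau}.
\]
Hence $G_k-G_{k-1}\le C_2R_kQ_k$ on $V_k$, and so on $V_h$, because both sides
vanish on the orthogonal complement of $V_k$. Sum over $k$.
\end{proof}

We turn to the particular smoothers chosen in \cite{B}. For a vertex $\nu$ of
$\T_k$, let $V_{k,\nu}$ consist of the fields in $V_k$ supported on the
simplices that contain $\nu$, with associated operators $Q_{k,\nu}$ and
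$\Lambda_{k,\nu}$. The preconditioner is
\begin{equation}
\label{eq:Bdiv}
B_{\div,h}^s=\Lambda_1^{-s}Q_1
+\sum_{k=2}^J\sum_\nu\Lambda_{k,\nu}^{-s}Q_{k,\nu}.
\end{equation}
In \cite[Lemma~4.2]{B}, condition \eqref{eq:smoother} for $M_k=\Lambda_k^s$ is
derived from two-level error estimates for fractional powers, which are left
unproved. We bypass those estimates by working with the following property, in
which no fractional power occurs.

\begin{itemize}
\item[(W)] There is a $K\ge1$ such that, for all $t>0$ and $k\ge2$, every
$\tau\in V_k$ that is $a_t$-orthogonal to $V_{k-1}$ can be written as
$\tau=\sum_\nu\tau_\nu$, with $\tau_\nu\in V_{k,\nu}$ and
$\sum_\nu a_t(\tau_\nu,\tau_\nu)\le Ka_t(\tau,\tau)$.
\end{itemize}

Arnold, Falk and Winther \cite[Sec.~4]{AFW00} prove this decomposition for the
forms $\rho^2\inner{\sigma}{\tau}+\kappa^2\inner{\div\sigma}{\div\tau}$, with a
constant independent of $\rho,\kappa>0$, the mesh size and the number of levels.
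They assume that $\Omega\subset\reals^3$ is a convex polyhedron, that the meshes
are shape-regular and quasi-uniform, and that the refinement is bounded, meaning
that the mesh sizes satisfy $h_{k-1}\le\gamma h_k$ for a fixed $\gamma$. Taking
$\rho^2=1+t$ and $\kappa^2=t$ shows that (W) holds under these assumptions.

\begin{theorem}
\label{thm:multigrid}
If \textup{(W)} holds, then for every $s\in[0,1]$
\begin{equation}
\label{eq:multigrid}
K^{-1}\Lambda_h^{-s}\le B_{\div,h}^s\le(n+1)J\,\Lambda_h^{-s}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t>0$. Set $M_k=I+t\Lambda_k$, $R_1=M_1^{-1}$, and
$R_k=\sum_\nu(I+t\Lambda_{k,\nu})^{-1}Q_{k,\nu}$ for $k\ge2$. For $k\ge2$ we
have $V_k=\sum_\nu V_{k,\nu}$, and the standard identity for additive Schwarz
operators (see, e.g., \cite{AFW97}) reads
\[
\inner{R_k^{-1}\tau}{\tau}=\min\Big\{\sum_\nu a_t(\tau_\nu,\tau_\nu)\,:\,
\tau=\sum_\nu\tau_\nu,\ \tau_\nu\in V_{k,\nu}\Big\}.
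\]
At most $n+1$ of the $\tau_\nu$ are nonzero on any one simplex. Thus
$M_k\le(n+1)R_k^{-1}$, or equivalently $R_k\le(n+1)M_k^{-1}$. Moreover, $E_k$ is
the $a_t$-orthogonal projection onto the complement of $V_{k-1}$ in $V_k$, so
(W) gives \eqref{eq:smoother} with $C_2=K$. Both conditions are trivial for
$k=1$. By Theorem~\ref{thm:abstract},
\[
K^{-1}(I+t\Lambda_h)^{-1}\le\sum_{k=1}^JR_kQ_k\le(n+1)J\,(I+t\Lambda_h)^{-1}.
\]
Multiply by $\pi^{-1}\sin(\pi s)\,t^{s-1}$ and integrate over $t>0$. By
\eqref{eq:balakrishnan}, applied to each term, the result is
\eqref{eq:multigrid} for $0<s<1$. The cases $s=0$ and $s=1$ follow by
continuity.
\end{proof}

Together with Corollary~\ref{cor:preconditioner}, this shows that under (W) the
operator $\grad_h^*B_{\div,h}^{1-s}\grad_hA_h^{-s}$ has condition number at most
$(n+1)KJ\beta^{-2(1-s)}$. The linear growth in $J$ is the same as in \cite{B}.

\section{Comparison with numerical experiments}
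\label{sec:numerics}

We have made no new experiments, but \eqref{eq:cond} can be checked against
\cite[Table~2]{B}, which lists condition numbers for the lowest order spaces on
the unit square. There $\mu_1=2\pi^2$. On a fine mesh $\lambda_1$ is close to
$\mu_1$ and $\lambda_N^{-1}$ is small, so \eqref{eq:cond} is close to
$(1+\frac{1}{2\pi^2})^{1-s}$. Table~\ref{tab:comparison} shows that this value
matches the reported ones to all digits given.

\begin{table}[ht]
\begin{tabular}{l|llllll}
$s$ & $1.0$ & $0.8$ & $0.6$ & $0.4$ & $0.2$ & $0.0$\\
\hline
$(1+\frac{1}{2\pi^2})^{1-s}$ & $1.000$ & $1.010$ & $1.020$ & $1.030$ & $1.040$ & $1.051$\\
Reported in \cite{B} & $1.000$ & $1.010$ & $1.020$ & $1.030$ & $1.040$ & $1.051$
\end{tabular}
\medskip
\caption{Condition number of $\grad_h^*\Lambda_h^{-(1-s)}\grad_hA_h^{-s}$ for
$N=8192$. The table in \cite{B} uses the opposite sign for $s$.}
\label{tab:comparison}
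\end{table}

\end{document}
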